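\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\dW}{\mathrm{d^{per}_{W,1}}}
\newcommand{\trim}{\operatorname{trim}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Near-optimal approximation of 1-Wasserstein matchings between
persistence diagrams with polylogarithmic amortized recourse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quadtree matching of Chen and Wang approximates the 1-Wasserstein distance
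between two persistence diagrams within an expected factor logarithmic in the
spread. It can also be repaired by changing only a few pairs when a point is
inserted or deleted. We ask how accurate a matching with this kind of stability
can be, and show that the answer is about the square root of a logarithm. For
diagrams with at most $n$ points, we give a deterministic online algorithm that
maintains an $O(\sqrt{\log n})$-approximate matching and changes $O(\log^3 n)$
pairs per update, amortized, whatever the spread. This bounds the number of
changed pairs (the recourse); we do not bound the running time. Conversely,
every online algorithm with amortized recourse $\rho\ge1$, randomized or not,
has approximation factor $\Omega(\sqrt{\log n/\log(\rho\log n)})$. Our factor is
therefore optimal up to $O(\sqrt{\log\log n})$ for polylogarithmic recourse, and
a constant factor requires polynomial recourse. Both results also hold for
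geometric bipartite matching in every fixed dimension.
\end{abstract}

\section{Introduction}

A persistence diagram records the topological features of an object as a
multiset of points in the plane \cite{EH}. The 1-Wasserstein distance compares
two diagrams through the cheapest matching between them, where a point may also
be sent to the diagonal. The matching is useful in its own right, since it says
which feature of one object corresponds to which feature of the other. When
features appear and disappear over time, one would like this correspondence to
change slowly. An optimal matching need not do so: a couple of new points can
force every pair to be reassigned.

Chen and Wang \cite{CW} match two diagrams greedily, from the leaves to the root
of a randomly shifted quadtree. The expected cost is $O(\log\Delta)$ times the
optimum, where $\Delta$ is the spread. Such a matching is stable. An insertion
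or a deletion affects one root-to-leaf path, and $O(\log\Delta)$ changes repair
it. It is natural to suspect that a factor close to logarithmic is the price of
stability. We show that the price is only about its square root.

\paragraph*{Related work in static and dynamic matching.}
The algorithms of \cite{CW} adapt the $L_1$-embedding of Indyk and Thaper
\cite{IT} and the flowtree of Backurs et al.\ \cite{Flowtree}. No better
embedding exists: Gartland and Ostrovskii \cite{GO} proved that optimal
transport on the $\Delta\times\Delta$ grid needs distortion $\Omega(\log\Delta)$
in $L_1$. For a single static instance, a $(1+\varepsilon)$-approximate matching
can be found in near-linear time \cite{FL}. See \cite{KMN,DZ} for algorithms
designed for diagrams.

The closest earlier work is by Goranci et al.\ \cite{Goranci}. For planar point
sets of polynomial spread under insertions and deletions, they maintain a
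matching with expected approximation factor $O(1/\varepsilon)$ in
$O(n^\varepsilon)$ time per update, for any fixed $\varepsilon>0$. They also
show that a constant factor below $2$ needs linear time per update. Their factor
is the height of a tree of large degree, and for polylogarithmic degree this
height is $\Theta(\log n/\log\log n)$. Gupta, Krishnaswamy and Sandeep
\cite{GKS} use tree embeddings to get factor $O(\log n)$ with $O(\log\Delta)$
recourse in any $n$-point metric, with arrivals and departures. On a line with
fixed servers and arriving clients, a constant factor is possible with
logarithmic amortized recourse \cite{GKS,MN}, while with no recourse the factor
is $\Omega(\sqrt{\log n})$ \cite{PS}. To our knowledge, when deletions are
allowed, the best factor for polylogarithmic recourse in the plane was only
known to lie between a constant and roughly $\log n/\log\log n$.

\paragraph*{New work.}
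We determine this factor up to $O(\sqrt{\log\log n})$. Let $n$ be a known bound
on the number of points present at any time.
\begin{itemize}
\item In Section~\ref{sec:upper} we give a deterministic algorithm with factor
$O(\sqrt{\log n})$ and amortized recourse $O(\log^3n)$. More generally, for each
integer $B$ between $\log n$ and $n$, we get factor
$O(\sqrt{\log n\log\log n/\log B})$ with amortized recourse $O(B\log^2n)$
(Theorem~\ref{thm:upper}). The bounds do not depend on the spread. They concern
recourse only. The algorithm solves integer minimization problems for which we
give no efficient method, so it does not improve the update \emph{time} of
\cite{Goranci}.
\item In Section~\ref{sec:lower} we show that amortized recourse $\rho\ge1$
forces factor $\Omega(\sqrt{\log n/\log(\rho\log n)})$
(Theorem~\ref{thm:lower}). This holds for randomized algorithms, for update
sequences fixed in advance, and for collinear points of spread $O(n)$. In
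particular, maintaining an explicit matching within a constant factor $c$ needs
recourse, and hence update time, $n^{\Omega(1/c^2)}$.
\end{itemize}
Both results also apply to bipartite matching in $\R^d$ for fixed $d$.

The algorithm splits the transport into $T$ layers that are rebuilt at
geometrically different rates. A rarely rebuilt layer must be chosen before the
final input is known, and each layer could cost as much as the optimum. We treat
the choice of layers as an online learning problem with $T$ rounds, so that the
total cost behaves like regret and grows as $\sqrt T$. Two obstacles arise.
First, the usual regret bound has a further factor $\sqrt{\log n}$, which would
erase the gain. We reduce it to $\sqrt{\log\log n}$ by using the quadtree
embedding as a prior for where a near-optimal flow can run. Second, the
predictions are fractional. We turn them into integral ones at the loss of a
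constant factor, using a binary hierarchy on the rounds.

\section{Preliminaries}

Distances between points are measured in the $\ell_\infty$ norm. Another
$\ell_q$ norm changes only the constants. Hidden constants depend only on the
dimension $d$, and $\log$ has base $2$.

\subsection{Persistence diagrams, matchings and recourse}

A \emph{persistence diagram} is a finite multiset of points strictly above the
diagonal $\mathcal L=\{(x,x):x\in\R\}$. Let $\pi$ be the orthogonal projection
onto $\mathcal L$.

\begin{definition}[1-Wasserstein distance]
An \emph{augmented matching} $\Gamma$ between diagrams $\PP$ and $\QQ$ is a
multiset of pairs of the forms $(p,q)$, $(p,\pi(p))$ and $(\pi(q),q)$, with
$p\in\PP$ and $q\in\QQ$, that uses every point of $\PP$ and $\QQ$ exactly once.
The total length of its pairs is $\cost(\Gamma)$, and $\dW(\PP,\QQ)$ is the
least such cost.
\end{definition}

In the \emph{diagram problem}, $\PP$ and $\QQ$ start empty. An update inserts or
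deletes one point of one diagram, and $|\PP|+|\QQ|\le n$ at all times. After
each update, an online algorithm must hold an augmented matching. In the
\emph{bipartite problem} there are multisets $X,Y\subset\R^d$, initially empty,
with $|X|=|Y|\le n$. An update inserts one point into each or deletes one point
from each, and the algorithm must hold a perfect matching between $X$ and $Y$.

\begin{definition}[Factor and recourse]
The \emph{recourse} of an update is the number of pairs added to or removed from
the matching. An algorithm has \emph{factor} $c$ and \emph{amortized recourse}
$\rho$ if, for every sequence of $\tau$ updates, its final matching costs at
most $c$ times the optimum and its total recourse is at most $\rho\tau$. For a
randomized algorithm, both bounds are required in expectation for each fixed
sequence.
\end{definition}

\subsection{Relation to optimal transport}

The three observations in this subsection are elementary, and their proofs are
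in Appendix~\ref{app}. The first removes the diagonal by reflection.

\begin{observation}\label{obs:reflect}
An algorithm for the bipartite problem in $\R^2$ with factor $c$ and amortized
recourse $\rho$ gives one for the diagram problem with factor $2c$ and amortized
recourse $\rho$.
\end{observation}

A \emph{demand} is a finitely supported function $v:\R^d\to\R$ whose values sum
to zero. It is \emph{integral} if its values are integers. Its \emph{mass} is
$|v|=\sum_x|v(x)|$. Its \emph{norm} $\|v\|$ is the optimal cost of transporting
its positive part $v^+$ to its negative part $v^-$. By Kantorovich duality,
$\|v\|$ is the maximum of $\ip{\varphi}{v}=\sum_x\varphi(x)v(x)$ over
$1$-Lipschitz functions $\varphi$. For $S\ge0$, define the \emph{trimmed cost}
\[
  \trim_S(v)=\inf\{\|v-y\| : y\text{ is a demand with }|y|\le S\}.
\]
This function of $v$ is convex, even and $1$-Lipschitz for $\|\cdot\|$. It
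vanishes if $|v|\le S$, and
\begin{equation}\label{eq:subadd}
  \trim_{S+S'}(v+v')\le\trim_S(v)+\trim_{S'}(v').
\end{equation}

\begin{observation}\label{obs:integral}
Let $v$ be an integral demand and $S\ge0$ an even integer. There is an integral
demand $v'$, supported within the support of $v$, with $|v-v'|\le S$ and
$\|v'\|=\trim_S(v)$.
\end{observation}

An \emph{arc} $e=(x,x')$ has length $\ell_e=\|x-x'\|_\infty$ and boundary
$\partial e=\delta_x-\delta_{x'}$. We extend $\partial$ linearly, and identify
multisets with sums of point masses.

\begin{observation}\label{obs:arcs}
Suppose that in the bipartite problem we maintain a finite multiset $G$ of arcs
with $\partial G=X-Y$. Then we can maintain a perfect matching whose cost is at
most the total length of $G$, such that an update that removes $r$ arcs from $G$
has recourse at most $2r+5$.
\end{observation}

\subsection{Quadtree weights}\label{sec:weights}

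Fix an integer $L\ge1$. A \emph{node} is a pair $\nu=(k,x)$ with an integer
level $0\le k<L$ and $x\in2^k\Z^d$. Its size is $\ell_\nu=2^k$, and its hat
function is
\[
  \theta_\nu(z)=\prod_{i=1}^d\bigl(1-|z_i-x_i|/2^k\bigr)_+ .
\]
The hat functions of one level sum to $1$. The number $\ip{\theta_\nu}{v}$ is
the expected net demand in the cell containing $x$ of a randomly shifted grid of
side $2^k$. Thus the numbers $\ell_\nu\ip{\theta_\nu}{v}$ are the coordinates of
the embedding in \cite{IT,CW}, averaged over the shift. Such averaging is also
used in \cite{FL}.

Write $(k',x')\preceq(k,x)$ if $k'\le k$ and
$\|x-x'\|_\infty\le3(2^k-2^{k'})$. This relation is reflexive and transitive.
Since $2^k+2^{k'}\le3(2^k-2^{k'})$ for $k'<k$, we have
\begin{equation}\label{eq:below}
  \ell_{\nu'}<\ell_\nu\ \text{ and }\ \theta_{\nu'}(z)\theta_\nu(z)>0
  \text{ for some }z\quad\Longrightarrow\quad\nu'\preceq\nu .
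\end{equation}
The \emph{weight} of a demand $v$ at $\nu$ is the seminorm
\[
  w_\nu(v)=\frac1{\ell_\nu}\sum_{\nu'\preceq\nu}
  \ell_{\nu'}\,|\ip{\theta_{\nu'}}{v}| .
\]
For a given $v$, only finitely many weights are nonzero.

\begin{lemma}\label{lem:weights}
Every demand $v$ satisfies $\sum_\nu w_\nu(v)=O(L)\,|v|$ and
$\sum_\nu\ell_\nu w_\nu(v)=O(L^2)\,\|v\|$.
\end{lemma}

\begin{proof}
Let $A_k$ be the sum of $|\ip{\theta_\nu}{v}|$ over the nodes of level $k$.
Clearly $A_k\le|v|$. Any signed sum of the functions $2^k\theta_\nu$ of level
$k$ is $2d$-Lipschitz, so $2^kA_k\le2d\|v\|$. For a given $\nu'$, at most $7^d$
nodes $\nu$ of each level satisfy $\nu'\preceq\nu$. Hence
\[
  \sum_\nu w_\nu(v)\le7^d\sum_{k'\le k<L}2^{k'-k}A_{k'},
  \qquad
  \sum_\nu\ell_\nu w_\nu(v)\le7^d\sum_{k'\le k<L}2^{k'}A_{k'},
\]
and both bounds follow.
\end{proof}

\section{Maintaining a matching with small recourse}\label{sec:upper}

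\subsection{Approximation via outdated snapshots}

\subsubsection{Description of the algorithm}

The main ingredient is a rule for approaching an unknown demand from a sequence
of increasingly accurate hints. Fix a power of two $T$ and even integers
$s_0\ge s_1\ge\dots\ge s_T\ge2$, called \emph{radii}. Put
\[
  L=\lceil\log(s_0T)\rceil,\qquad K=\ln(4TL^2).
\]
The \emph{hints} are integral demands $u_0=0,u_1,\dots,u_T$, revealed in this
order. An integral demand $u$ \emph{fits} the hint $u_j$ if $|u-u_j|\le s_j$.
Note that a hint is close to $u$ in mass, but its norm may be far larger than
$\|u\|$.

\begin{proposition}\label{prop:chase}
There is a deterministic rule that outputs integral demands
$a_0=0,a_1,\dots,a_T$, where $a_j$ depends only on $u_0,\dots,u_j$, such that
for every integral demand $u$ that fits all the hints,
\[
  |a_j-u_j|=O(L\log 2T)\,s_j\quad\text{for all }j,
  \qquad
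  \sum_{j=1}^T\|a_j-a_{j-1}\|=O(\sqrt{KT})\,\|u\| .
\]
\end{proposition}

This is an integral relative of nested convex body chasing \cite{BBEKU}. Chasing
has been used to control recourse in \cite{BBLS}. We prove the proposition in
Sections~\ref{sec:route}--\ref{sec:round}.

The algorithm for the bipartite problem combines this rule with the rebuilding
schedule of Bentley and Saxe \cite{BS}. Given $B$, let $T$ be the least power of
two with $B^T\ge n$, and set $s_j=2B^{T-j}$. After $\tau$ updates, let $u=X-Y$
and do the following.
\begin{enumerate}
\item For $1\le j\le T$, let $u_j$ be the value that $X-Y$ had at the latest
time in $\{0,\dots,\tau\}$ divisible by $B^{T-j}$. In particular, $u_T=u$.
\item Obtain $a_0,\dots,a_T$ from Proposition~\ref{prop:chase}, and set
$a_{T+1}=u$.
\item For $1\le j\le T+1$, let $G_j$ be a multiset of $|a_j-a_{j-1}|/2$ arcs
with boundary $a_j-a_{j-1}$ and total length $\|a_j-a_{j-1}\|$, that is, an
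optimal matching for this demand. Keep the previous $G_j$ if the demand has not
changed.
\item Apply Observation~\ref{obs:arcs} to the union $G$ of the $G_j$, whose
boundary is $u$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Fix $d$. Let $n\ge4$, and let $B$ be an integer with $\log n\le B\le n$. The
diagram problem and the bipartite problem in $\R^d$ have deterministic online
algorithms, with no bound claimed on running time, that have amortized recourse
$O(B\log^2n)$ and factor
\[
  O\Bigl(\sqrt{\log n\,\log\log n/\log B}\Bigr).
\]
For $B=\lceil\log n\rceil$, the recourse is $O(\log^3n)$ and the factor is
$O(\sqrt{\log n})$.
\end{theorem}

\subsubsection{Approximation and recourse guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Observation~\ref{obs:reflect}, it suffices to treat the bipartite problem.
The choice of $T$ gives $B^T\le n^2$. Thus $T=O(\log n/\log B)$, $L=O(\log n)$
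and $K=O(\log\log n)$. We have $|u|\le2n\le s_0$, and one update changes $X-Y$
by mass at most $2$. So $u$ fits every hint.

By Proposition~\ref{prop:chase}, the total length of $G_1,\dots,G_T$ is
$O(\sqrt{KT})\|u\|$. The same bound holds for $\|a_T\|$, and hence for the
length $\|u-a_T\|$ of $G_{T+1}$. This gives the factor.

For $j\le T$ we have $|u_j-u_{j-1}|\le2s_{j-1}$, so $G_j$ has
$O(L\log2T)\,B^{T-j+1}$ arcs. It depends only on $u_0,\dots,u_j$, so it changes
only at times divisible by $B^{T-j}$. The multiset $G_{T+1}$ has $O(L\log2T)$
arcs. The first $\tau$ updates therefore remove $O(\tau BTL\log2T)$ arcs. Since
$B\ge\log n$, we have $T\log2T=O(\log n)$, and Observation~\ref{obs:arcs} gives
the recourse.
\end{proof}

\subsection{Near-optimal flows within the quadtree weights}\label{sec:route}

A node $\nu=(k,x)$ \emph{owns} the arcs $(x,x')$ and $(x',x)$ for all
$x'\in2^k\Z^d$ with $\|x-x'\|_\infty=2^k$. It owns $O(1)$ arcs, all of length
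$\ell_\nu$. Arcs with different owners are regarded as distinct, and $\nu(e)$
denotes the owner of $e$. A \emph{flow} is a finitely supported nonnegative
function on these arcs.

The quadtree overestimates the cost of transport. The next lemma shows that its
weights can nevertheless serve as capacities, at the loss of only a constant
factor.

\begin{lemma}\label{lem:route}
There is a constant $C=C(d)$ such that every demand $v$ supported on $\Z^d$ has
a flow $f$ with the following properties:
\begin{enumerate}
\item[(i)] $v-\partial f$ is supported on $2^L\Z^d$;
\item[(ii)] $\sum_{e:\nu(e)=\nu}f(e)\le2w_\nu(v)$ for every node $\nu$;
\item[(iii)] $\sum_e\ell_ef(e)\le C\|v\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use duality and a dyadic form of Lipschitz truncation \cite{AF}. Take
$C=4d+2^{d+1}d$. The flows satisfying (ii) and (iii) form a nonempty compact
convex set $\mathcal F$ of finite dimension. Suppose that none of them satisfies
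(i). By separation, there is a finitely supported $\varphi:\Z^d\to\R$ that
vanishes on $2^L\Z^d$ and has $\ip\varphi v>\ip\varphi{\partial f}$ for all
$f\in\mathcal F$.

Let $g_\nu\ge0$ be the maximum of $\ip\varphi{\partial e}/\ell_\nu$ over the
arcs owned by $\nu$. Then $\max_{f\in\mathcal F}\ip\varphi{\partial f}$ is the
maximum of $\sum_\nu\ell_\nu g_\nu F_\nu$ subject to $0\le F_\nu\le2w_\nu(v)$
and $\sum_\nu\ell_\nu F_\nu\le C\|v\|$. Linear programming duality gives a
number $\lambda\ge0$ such that
\begin{equation}\label{eq:dual}
  \ip\varphi v>C\lambda\|v\|+2\sum_\nu\ell_\nu w_\nu(v)\,(g_\nu-\lambda)_+ .
\end{equation}
We prove the opposite inequality.

For $0\le k\le L$, let $\varphi_k:\R^d\to\R$ agree with $\varphi$ on $2^k\Z^d$
and be multilinear on each cell of this lattice. Then $\varphi_L=0$. For
$\nu=(k,x)$, put $\alpha_\nu=\varphi(x)-\varphi_{k+1}(x)$. The difference
$\varphi_k-\varphi_{k+1}$ is the sum of $\alpha_\nu\theta_\nu$ over the nodes of
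level $k$. Hence $\varphi_0=\sum_\nu\alpha_\nu\theta_\nu$, a finite sum. The
value $\varphi_{k+1}(x)$ is an average of values of $\varphi$ at points of
$2^k\Z^d$ within distance $2^k$ of $x$. Therefore
$|\alpha_\nu|\le\ell_\nu g_\nu$.

Call $\nu$ \emph{steep} if $g_\nu>2\lambda$, and call $\nu'$ \emph{covered} if
$\nu'\preceq\nu$ for some steep $\nu$. Let $\psi$ be the sum of
$\alpha_\nu\theta_\nu$ over the uncovered nodes. We claim that $\psi$ is
$C\lambda$-Lipschitz. As $\psi$ is continuous, it suffices to check this on each
open unit cell $U$. On each level, exactly $2^d$ hat functions are positive on
$U$, and the others vanish there. Consider only these nodes. Let $k$ be the
highest level on which one of them is covered, with $k=-1$ if there is none. By
\eqref{eq:below} and transitivity, all those below level $k$ are covered. So on
$U$,
\[
  \psi=\varphi_{k+1}+\sum_{\nu\text{ uncovered, of level }k}\alpha_\nu\theta_\nu .
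\]
If $k+1=L$, the first term is zero. Otherwise the corners of the level-$(k+1)$
cell containing $U$ are not steep, so the first term is $4d\lambda$-Lipschitz on
$U$. Each of the at most $2^d$ other terms is $2d\lambda$-Lipschitz. This proves
the claim, and so $\ip\psi v\le C\lambda\|v\|$.

Every covered $\nu'$ has a steep $\nu\succeq\nu'$ with $g_\nu\ge g_{\nu'}$: take
$\nu'$ itself if it is steep, and any steep $\nu\succeq\nu'$ otherwise.
Consequently
\[
  \ip{\varphi_0-\psi}{v}
  \le\sum_{\nu'\text{ covered}}g_{\nu'}\ell_{\nu'}|\ip{\theta_{\nu'}}v|
  \le\sum_{\nu\text{ steep}}g_\nu\ell_\nu w_\nu(v)
  \le2\sum_\nu\ell_\nu w_\nu(v)\,(g_\nu-\lambda)_+ .
\]
Adding the two bounds contradicts \eqref{eq:dual}.
\end{proof}

\subsection{Fractional predictions via online learning}\label{sec:predict}

Suppose for now that we know a number $D>0$ with $\|u\|\le D$. Consider any
sequence of hints $u_0=0,u_1,\dots,u_t$ with $1\le t\le T$ and nonincreasing
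radii $s_0,\dots,s_t\ge2$, where $s_0$, $L$ and $K$ are as above. Later these
will be subsequences of the original hints. Before seeing $u_i$, we predict $u$
by a demand $p_i$, which need not be integral.

\subsubsection{Description of the predictor}

If $t<4K$, we predict $p_i=0$. Otherwise put $\beta=\sqrt{K/t}\le1/2$, and
rescale space so that $D=2^L$. Let $\Lambda$ be a sufficiently large integer
constant times $L$. Let $v\mapsto\bar v$ be the linear map that moves each point
to a nearest point of $\Z^d$, with ties broken by a fixed rule. It does not
increase mass. If $v$ fits $u_0$ and $\|v\|\le D$, then
\begin{equation}\label{eq:snap}
  \|v-\bar v\|\le s_0\le D/t,\qquad\|\bar v\|\le2D .
\end{equation}
For a finitely supported function $m$ on arcs, write
$p(m)=\sum_em(e)\,\partial e/\ell_e$. Then $\|p(m)\|\le\|m\|_1$.

Start with $m'_0=0$. Round $i=1,\dots,t$ has three steps.
\begin{enumerate}
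\item Choose an integral demand $v_{i-1}$ of norm at most $D$ that fits
$u_0,\dots,u_{i-1}$. Put
\[
  \omega_i(e)=\frac{\ell_e\,w_{\nu(e)}(\bar v_{i-1})}{tL^2},
  \qquad m_i=m'_{i-1}+\omega_i .
\]
\item Predict $p_i=p(m_i)$.
\item On seeing $u_i$, consider the loss
$h_i(m)=\trim_{(\Lambda-1)s_i}(u_i-p(m))$, for real vectors $m$ indexed by the
finite support of $m_i$. It is convex and $1$-Lipschitz for $\|\cdot\|_1$, so it
has a subgradient $\gamma_i$ at $m_i$ with entries in $[-1,1]$. Extend
$\gamma_i$ by zero, and put $m'_i(e)=(1-\beta\gamma_i(e))\,m_i(e)$.
\end{enumerate}
The last step is the multiplicative update of Cesa-Bianchi, Mansour and Stoltz
\cite{CMS}, without normalization. Arcs join as they receive weight, in the
manner of the specialists of \cite{FSSW}.

\subsubsection{Approximation guarantees}

\begin{lemma}\label{lem:predict}
If an integral demand $u$ fits $u_0,\dots,u_t$ and $\|u\|\le D$, then
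\[
  \sum_{i=1}^t\trim_{\Lambda s_i}(u-p_i)=O(\sqrt{Kt})\,D .
\]
\end{lemma}

\begin{proof}
If $t<4K$, the sum is at most $tD\le2\sqrt{Kt}\,D$. Assume $t\ge4K$. Step~1 is
always possible, since $u$ is a valid choice. By \eqref{eq:subadd}, the $i$th
term of the sum is at most $h_i(m_i)$. We construct comparison vectors with
small total loss, and then bound the regret against them.

\emph{Comparison vectors.} Apply Lemma~\ref{lem:route} to $\bar u$ to get a flow
$f$, and put $x(e)=\ell_ef(e)$. Then $\|x\|_1=O(D)$. The demand
$y=\bar u-\partial f$ has norm $O(D)$, and distinct points of its support are at
least $2^L=D$ apart. Hence $|y|=O(1)$.

Put $v_t=u$. An arc $e$ with $f(e)>0$ \emph{wakes} in the first round
$i(e)\in\{1,\dots,t+1\}$ with
$w_{\nu(e)}(\bar v_{i(e)-1})\ge w_{\nu(e)}(\bar u)/2$. Let $f_i$ and $x_i$ be
the restrictions of $f$ and $x$ to the arcs with $i(e)\le i$. Property (ii) of
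$f$ gives
\begin{equation}\label{eq:prior}
  x(e)\le4tL^2\,\omega_{i(e)}(e)\le\exp(K)\,\omega_{i(e)}(e)
  \qquad\text{whenever }i(e)\le t .
\end{equation}
The update factors in step~3 are positive, so for $i\le t$ the vector $x_i$ is
supported within the support of $m_i$.

Fix $i\le t$. If $i(e)>i+1$, then $\nu=\nu(e)$ has
$w_\nu(\bar v_i)<w_\nu(\bar u)/2$, and so
$w_\nu(\bar u)\le2w_\nu(\bar u-\bar v_i)$. Both $u$ and $v_i$ fit $u_i$, so
$|\bar u-\bar v_i|\le2s_i$. By property (ii) and Lemma~\ref{lem:weights},
\[
  |\partial(f-f_{i+1})|\le2\sum_{e:\,i(e)>i+1}f(e)
  \le8\sum_\nu w_\nu(\bar u-\bar v_i)=O(L)\,s_i .
\]
Now write
\[
  u_i-p(x_i)=(u-\bar u)+p(x_{i+1}-x_i)
  +\bigl[(u_i-u)+y+\partial(f-f_{i+1})\bigr].
\]
The demand in brackets has mass $O(L)s_i$. We fix the constant in $\Lambda$ so
that this is at most $(\Lambda-1)s_i$. Using \eqref{eq:snap}, we get
$h_i(x_i)\le D/t+\|x_{i+1}-x_i\|_1$. Each arc wakes once, so
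\begin{equation}\label{eq:comparator}
  \sum_{i=1}^th_i(x_i)\le D+\|x\|_1=O(D).
\end{equation}

\emph{Regret.} By Lemma~\ref{lem:weights} and \eqref{eq:snap},
$\|\omega_i\|_1=O(D/t)$. Summing the updates gives
\begin{equation}\label{eq:telescope}
  \beta\sum_{i=1}^t\ip{\gamma_i}{m_i}
  =\sum_{i=1}^t\|\omega_i\|_1-\|m'_t\|_1\le O(D)-\|m'_t\|_1 .
\end{equation}
Let $i(e)\le t$ and put $\sigma(e)=\sum_{i=i(e)}^t\gamma_i(e)$. We use
\eqref{eq:prior}, the inequality $\ln(1-z)\ge-z-z^2$ for $|z|\le1/2$, the
identity $\beta^2t=K$, and $\exp(z)\ge z$:
\[
  m'_t(e)\ge\omega_{i(e)}(e)\prod_{i=i(e)}^t(1-\beta\gamma_i(e))
  \ge x(e)\exp\bigl(-2K-\beta\sigma(e)\bigr)
  \ge-x(e)\bigl(2K+\beta\sigma(e)\bigr).
\]
Summing over these arcs gives
$-\|m'_t\|_1\le2K\|x\|_1+\beta\sum_i\ip{\gamma_i}{x_i}$. By convexity and
\eqref{eq:telescope},
\[
  \sum_{i=1}^t\bigl(h_i(m_i)-h_i(x_i)\bigr)
  \le\sum_{i=1}^t\ip{\gamma_i}{m_i-x_i}\le O(KD/\beta)=O(\sqrt{Kt})\,D .
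\]
Together with \eqref{eq:comparator}, this proves the lemma.
\end{proof}

\subsection{From predictions to integral demands}\label{sec:round}

A prediction need not be close to any integral demand, and rounding each one
separately could cost $\Omega(D)$ per round. We use the predictions only to
decide which integral demand to move to. We continue to assume that $D$ is
known.

\subsubsection{Description of the anchors}

The dyadic subintervals of $\{1,\dots,T\}$, which we call \emph{blocks}, form a
complete binary tree. For a block $I$, put $s_I=s_{\max I}$. For each
$t=2,4,\dots,T$, run a separate predictor on the hints
$u_0,u_{T/t},u_{2T/t},\dots,u_T$ with their radii. Assign its $i$th prediction
to the $i$th block of length $T/t$. In this way each non-root block $I$ gets a
prediction $p_I$ that depends only on hints $u_j$ with $j<\min I$.

Each block $I$ also gets an even integer $R_I$ and an integral demand $b_I$, its
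\emph{anchor}. At the root, both are zero. If $I$ has parent $J$, put
$R_I=R_J+2\Lambda s_I$. Let $b_I$ be an integral demand that minimizes
\begin{equation}\label{eq:anchor}
  \|b-b_J\|+4\trim_{R_J+\Lambda s_I}(b-p_I)
\end{equation}
over all integral demands $b$, up to an additive $D/T$.

On seeing $u_j$, apply Observation~\ref{obs:integral} to $v=u_j-b_{\{j\}}$ with
$S=R_{\{j\}}+s_j$, and output $a_j=b_{\{j\}}+v'$. All choices are made by fixed
rules, so $a_j$ is a function of $D$ and $u_0,\dots,u_j$.

\subsubsection{Approximation guarantees}

\begin{lemma}\label{lem:anchors}
If some integral demand $u$ with $\|u\|\le D$ fits all the hints, then
\[
  |a_j-u_j|\le(2\Lambda\log T+1)\,s_j\quad\text{for all }j,\qquad
  \sum_{j=1}^T\|a_j-a_{j-1}\|=O(\sqrt{KT})\,D .
\]
\end{lemma}

\begin{proof}
Every block $I$ containing $j$ has $s_I\le s_j$. Thus
$R_{\{j\}}\le2\Lambda s_j\log T$, which gives the first bound.

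Define the errors
\[
  \varepsilon_I=\trim_{\Lambda s_I}(u-p_I),\qquad\mu_I=\trim_{R_I}(u-b_I),
\]
the first only for non-root blocks. At the root, $\mu_I\le D$. Summing
Lemma~\ref{lem:predict} over $t=2,4,\dots,T$ gives
$\sum_I\varepsilon_I=O(\sqrt{KT})D$.

Let $I$ have parent $J$. Observation~\ref{obs:integral}, applied to $u-b_J$,
gives an integral demand $b$ with $\|b-b_J\|=\mu_J$ and $|u-b|\le R_J$. By
\eqref{eq:subadd}, the value of \eqref{eq:anchor} at this $b$ is at most
$\mu_J+4\varepsilon_I$. Hence
\begin{equation}\label{eq:step}
  \|b_I-b_J\|+4\trim_{R_J+\Lambda s_I}(b_I-p_I)\le\mu_J+4\varepsilon_I+D/T .
\end{equation}
Using \eqref{eq:subadd} again,
\[
  \mu_I\le\varepsilon_I+\trim_{R_J+\Lambda s_I}(p_I-b_I)
  \le2\varepsilon_I+\frac{\mu_J}4+\frac D{4T}.
\]
There are fewer than $2T$ blocks, and each has at most two children. Summing
over the tree gives
\[
  \sum_I\mu_I\le D+2\sum_I\varepsilon_I+\frac12\sum_I\mu_I+\frac D2,
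\]
so $\sum_I\mu_I=O(\sqrt{KT})D$. By \eqref{eq:step}, the sum of $\|b_I-b_J\|$
over the edges of the tree satisfies the same bound.

A depth-first traversal from the root visits the leaves in order and uses each
edge at most twice. So the sequence $0,b_{\{1\}},\dots,b_{\{T\}}$ has total
movement $O(\sqrt{KT})D$. Finally, $|u_j-u|\le s_j$ implies
\[
  \|a_j-b_{\{j\}}\|=\trim_{R_{\{j\}}+s_j}(u_j-b_{\{j\}})\le\mu_{\{j\}} .
\]
Passing from the anchors to the outputs thus adds at most
$2\sum_j\mu_{\{j\}}$ to the movement.
\end{proof}

It remains to remove the assumption that $D$ is known.

\begin{proof}[Proof of Proposition~\ref{prop:chase}]
Write the movement bound of Lemma~\ref{lem:anchors} as $AD$, with
$A=O(\sqrt{KT})$. Call $D$ \emph{valid at step $j$} if some integral demand of
norm at most $D$ fits $u_0,\dots,u_j$. In that case the run with parameter $D$
is defined through step $j$ and satisfies both bounds up to that step. Indeed,
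we may imagine that all later hints equal this demand. In particular, the
outputs of this run up to step $j$ have norm at most $AD$.

As long as the zero demand fits $u_0,\dots,u_j$, output $a_j=0$. Otherwise
$|u_i|>s_i$ for some $i\le j$. Take a Lipschitz function $\varphi$ with
$|\varphi|\le1$ that equals the sign of $u_i$ on its support. Any $v$ fitting
$u_i$ has $\ip\varphi v\ge|u_i|-s_i>0$, so valid values are bounded away from
zero. Let $D_j$ be the least valid number of the form $2^z$ with $z\in\Z$, and
let $a_j$ be the $j$th output of the run with parameter $D_j$.

The numbers $D_j$ are nondecreasing and at most $2\|u\|$. While $D_j$ keeps a
value $D$, the total movement is at most $AD$. The step at which it first takes
this value costs at most $2AD$. The sum over distinct values is at most
$12A\|u\|$.
\end{proof}

\noindent\textbf{Remark.}
If all points come from a known finite set, such as a grid of any size, then the
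demands $v_i$ and the anchors can be restricted to that set, since the
candidates used in the proofs are supported there. Each of these choices is then
a finite search. We do not know how to minimize \eqref{eq:anchor} in polynomial
time.

\section{A nearly matching lower bound}\label{sec:lower}

The hard instance has random signs at $T$ scales. As in the analysis of random
matchings by Ajtai, Koml\'os and Tusn\'ady \cite{AKT}, the scales partly cancel,
and the optimum is at most $\sqrt T$. We redraw coarse scales much more often
than fine ones, in the spirit of the chronogram method \cite{FS}. An algorithm
with small recourse cannot keep up with the cancellation, and must pay for each
scale separately.

\subsection{Description of the updates}

Let $T\ge1$ and let $q\ge2$ be even. Identify $x\in[0,1]$ with the diagram point
$(x,x+2)$. This preserves distances, and every such point is at distance $1$
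from its projection on the diagonal.

For $k=1,\dots,T$, divide $[0,1]$ into $q^{2k}$ equal intervals of \emph{scale}
$k$. Each interval $I$ has a sign $\xi_I$. If $\xi_I=1$, it puts two copies of
its midpoint in $\PP$ and its two endpoints in $\QQ$. If $\xi_I=-1$, the roles
of $\PP$ and $\QQ$ are exchanged.

There are $N=q^{2T}$ \emph{stages}, numbered $0,\dots,N-1$. In stage $\tau$ we
redraw every scale $k$ for which $q^{2k}$ divides $\tau$. This means deleting
its points, if any, choosing new independent uniform signs, and inserting the
new points. Scale $k$ is drawn $N/q^{2k}$ times, with at most $8q^{2k}$ updates
each time. So there are at most $8TN$ updates. At most $8N$ points are present
at once, and they all lie at multiples of $1/(2N)$.

\begin{theorem}\label{thm:lower}
Suppose that an online algorithm, possibly randomized, has factor $c$ and
amortized recourse $\rho\ge1$ for the diagram problem, or for the bipartite
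problem in $\R^d$ with $d\ge1$. Then
\[
  c=\Omega\left(\sqrt{\frac{\log n}{\log(\rho\log n)}}\right).
\]
If $c$ is a constant, then $\rho\ge n^{\Omega(1/c^2)}$ for large $n$. These
bounds hold even for collinear points of spread $O(n)$.
\end{theorem}

\subsection{Cost of a stable matching}

\begin{lemma}\label{lem:lower}
If $q\ge16\rho T$ and $n\ge8q^{2T}$, then $c\ge\sqrt T/4$.
\end{lemma}

\begin{proof}
We treat the diagram problem. For the bipartite problem, place $[0,1]$ on a
line, make the updates in pairs, and omit the pairs that use the diagonal.

Consider the end of a stage. Let $F_k(x)$ be the number of scale-$k$ points of
$\PP$ in $[0,x]$ minus the number of those of $\QQ$. Almost everywhere, $F_k$
equals $-\xi_I$ on the left half of each interval $I$ of scale $k$, and $\xi_I$
on the right half. Since $q$ is even, $F_1,\dots,F_T$ are orthonormal in
$L_2[0,1]$. Matching the points in sorted order shows that
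\begin{equation}\label{eq:opt}
  \dW(\PP,\QQ)\le\int_0^1\Bigl|\sum_kF_k(x)\Bigr|\,dx\le\sqrt T .
\end{equation}

On each interval $I$ of scale $k$, let $\varphi_k(x)$ be $\xi_I$ times the
distance from $x$ to the nearer endpoint of $I$. Put $\varphi_k=0$ on the
diagonal. This function is $1$-Lipschitz and bounded by $q^{-2k}/2$ in absolute
value. It vanishes at the points of all coarser scales, and it is affine on each
interval of a finer scale. Only scale $k$ therefore contributes to
$\ip{\varphi_k}{\PP-\QQ}$, and each of its intervals contributes its length. If
$\Gamma_\tau$ is the algorithm's matching at the end of stage $\tau$, then
\begin{equation}\label{eq:one}
  \sum_{(x,y)\in\Gamma_\tau}\bigl(\varphi_k(x)-\varphi_k(y)\bigr)=1 .
\end{equation}

Call a pair \emph{$k$-short} if its length is below $q^{-2k-1}$, \emph{$k$-long}
if its length is at least $q^{-2k+1}$, and \emph{$k$-medium} otherwise. A
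$k$-medium pair contributes at most its length to \eqref{eq:one}. A $k$-long
pair contributes at most $1/q$ times its length. Let $Z_{k,\tau}$ be the total
contribution of the $k$-short pairs. Each pair is $k$-medium for at most one
$k$. Summing \eqref{eq:one} over $k$ and using $T\le q$, we get
\begin{equation}\label{eq:costlower}
  T\le2\cost(\Gamma_\tau)+\sum_{k=1}^TZ_{k,\tau}.
\end{equation}

Let $\tau'\le\tau$ be the last stage in which scale $k$ was drawn, and let
$\Gamma_{-1}$ be empty. The matching $\Gamma_{\tau'-1}$ is independent of the
current signs of scale $k$. So the sum of $\varphi_k(x)-\varphi_k(y)$ over
\emph{its} $k$-short pairs has expectation zero. Adding or removing one pair
changes such a sum by at most $q^{-2k-1}$. Writing $r_i$ for the recourse during
stage $i$, we obtain
\[
  \mathbb E\,Z_{k,\tau}\le q^{-2k-1}\sum_{i=\tau'}^{\tau}\mathbb E\,r_i .
\]
For fixed $k$, each $r_i$ appears here for at most $q^{2k}$ values of $\tau$.
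Also $\sum_i\mathbb E\,r_i\le8\rho TN$. Hence
\[
  \frac1N\sum_{\tau=0}^{N-1}\mathbb E\,Z_{k,\tau}\le\frac{8\rho T}q\le\frac12 .
\]
By \eqref{eq:costlower}, some stage has
$\mathbb E\cost(\Gamma_\tau)\ge T/4$. By \eqref{eq:opt}, this expectation is at
most $c\sqrt T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $q$ be the least even integer that is at least $16\rho\log n$, and let
$T=\lfloor\log(n/8)/(2\log q)\rfloor$. If $T\ge1$, Lemma~\ref{lem:lower} gives
the first bound. Otherwise that bound follows from $c\ge1$.

For constant $c$, take $T=\lfloor16c^2\rfloor+1$ and the least even
$q\ge16\rho T$. The conclusion of Lemma~\ref{lem:lower} is then false, so
$n<8q^{2T}\le8(18\rho T)^{2T}$. This gives the second bound.
\end{proof}

\section{Concluding remarks}

For any polylogarithmic amortized recourse above a constant times $\log^3n$, and
with no limit on computation, the best approximation factor for matching
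persistence diagrams lies between $\Omega(\sqrt{\log n/\log\log n})$ and
$O(\sqrt{\log n})$. The quadtree embedding cannot reach this accuracy by itself,
but it is accurate enough to serve as a prior for an algorithm that does.

Three questions remain. The first is whether the same factor can be reached with
polylogarithmic update time, or even polynomial update time. The second is
whether the recourse bound can be made to hold for every update. The third is
the remaining gap of $\sqrt{\log\log n}$. It comes from the parameter $K$, which
is essentially the logarithm of the factor by which the quadtree weights
overestimate the optimum.

\appendix

\section{Additional proofs}\label{app}

\begin{proof}[Proof of Observation~\ref{obs:reflect}]
Let a star denote reflection in $\mathcal L$. Put $X=\PP\cup\QQ^*$ and
$Y=\QQ\cup\PP^*$. One diagram update is one bipartite update. An augmented
matching gives a perfect matching between $X$ and $Y$ of twice the cost: replace
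$(p,q)$ by $(p,q)$ and $(q^*,p^*)$, replace $(p,\pi(p))$ by $(p,p^*)$, and
replace $(\pi(q),q)$ by $(q^*,q)$.

Conversely, take a perfect matching between $X$ and $Y$. Keep the pairs above
the diagonal and discard those below it. For each pair that crosses the
diagonal, match its upper point to that point's projection. This gives an
augmented matching of no greater cost. Each pair is converted on its own into at
most one pair, so the recourse does not increase.
\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:integral}]
If $|v|\le S$, take $v'=0$. Otherwise let $k=|v^+|-S/2$, a positive integer.
Sending $k$ units from $v^+$ to $v^-$ as cheaply as possible is a minimum-cost
flow problem with integer supplies and capacities. Let $v'$ be the boundary of
an integral optimal solution. Then $|v-v'|=S$, so $\|v'\|\ge\trim_S(v)$.

Now let $y$ be a demand with $|y|\le S$, so that $|y^+|\le S/2$. The norm
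$\|v-y\|$ is the cost of an optimal transport from $v^++y^-$ to $v^-+y^+$. This
transport sends at least $k$ units from $v^+$ to $v^-$. Hence
$\|v'\|\le\|v-y\|$.
\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:arcs}]
By flow decomposition, a multiset of arcs with boundary $X-Y$ contains $|X|$
arc-disjoint directed walks, possibly of length zero, that pair the points of
$X$ with those of $Y$. We maintain such a family and match the two ends of each
walk. The cost bound is the triangle inequality.

After an update, keep every walk that has lost neither an arc nor an end. At
most $r+2$ walks are discarded. The arcs outside the kept walks have boundary
equal to the unmatched points of $X$ minus the unmatched points of $Y$.
Decomposing these arcs gives at most $r+3$ new walks.
\end{proof}

\end{document}
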